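\documentclass[a4paper,oneside]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\lam}{\lambda}
\newcommand{\hh}{\mathsf h}
\newcommand{\A}{\mathcal A_h}
\newcommand{\R}{\mathcal R_h}
\newcommand{\Sm}{\mathcal S_h}
\newcommand{\Q}{\mathcal Q_h}
\newcommand{\Cc}{\mathcal C_h}
\newcommand{\LL}{\mathcal L}
\newcommand{\Th}{\mathcal T_h}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf Sharp smoothing estimates for a two-level algorithm
for HDG methods on graded grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
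\maketitle

\begin{abstract}
Li, Xie and Zhang analyzed a two-level algorithm for hybridizable
discontinuous Galerkin (HDG) methods without assuming quasi-uniform grids.
We study how far its contraction number $q_m$ can be reduced by taking $m$
smoothing steps. Consider the Poisson problem on a convex polyhedral domain
($\alpha=1$) or on a polygon with largest angle $\pi/\alpha>\pi$, an HDG
method that is exact for linear functions, and an exact auxiliary solver. Let
the local mesh size be $\delta^\theta(\delta+\dist(x,\Gamma))^{1-\theta}$,
where $\Gamma$ is a regular interior set of codimension $c<2$ and
$0\leqslant\theta<1-c/2$. We prove that
$\sup_\delta q_m\sim m^{-2\alpha\theta/(2-c)}$. Thus the classical rate
$m^{-\alpha}$ fails, and for $\theta=0$ there is no decay at all. On a family
of planar bisection grids refined towards one point, the worst-case
contraction number of the lowest order Raviart--Thomas method tends to exactly
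$1/5$. For the lowest order HDG method with a large fixed penalty, we give
grids on which the algorithm diverges for any prescribed $m$.
\end{abstract}

\section{Introduction}

The hybridizable discontinuous Galerkin (HDG) framework \cite{CGL} reduces a
large class of discretizations of the diffusion problem
\begin{equation}\label{model}
 \LL u:=-\dv(\bm a\nabla u)=f\ \text{ in }\Omega,\qquad
 u=0\ \text{ on }\partial\Omega,
\end{equation}
to symmetric positive definite (SPD) systems for unknowns on the faces of the
grid. Gopalakrishnan and Tan \cite{GT} (2009) and Cockburn et al.\
\cite{CDGT} (2014) solved such systems by smoothing on the faces and
correcting in the space of continuous piecewise linear functions. Multigrid
methods with face unknowns on every level were studied later, for instance in
\cite{LRK,BM}.

Li, Xie and Zhang \cite{LXZ} (2015) analyzed the two-level algorithm under
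weak hypotheses. Their grids are only conforming and shape regular, and the
regularity estimate
\begin{equation}\label{reg}
 \norm{u}_{1+\alpha,\Omega}\leqslant C_\Omega\norm{f}_{\alpha-1,\Omega}
\end{equation}
may hold with any $\alpha\in[0,1]$. They bounded the contraction number by a
constant less than one. For some methods they also needed the mesh size $h$
to be small.

On quasi-uniform grids, classical multigrid theory gives more. With $m$
smoothing steps the contraction number $q_m$ is $O(m^{-\alpha})$, uniformly
in the grid \cite{BD,BH,Brenner}. Such decay is the basis of the many
theorems that assert convergence for sufficiently many smoothing steps.
Yserentant \cite{Y} (1986) recovered the behaviour of the fully regular case
on grids suitably graded towards corners; see \cite{Z,BCGS} for nonnested and
discontinuous methods. For general adaptive grids the estimates we know of,
such as \cite{WC,CNX,IMPS}, bound the contraction number away from one and
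give no decay in $m$. We are not aware of a result that decides whether the
decay survives on such grids.

In this paper we answer this question for the algorithm of \cite{LXZ}, with
an exact auxiliary solver and a coefficient that is constant on each element.
Our main results are the following.
\begin{itemize}
\item For HDG methods that are exact for linear functions, we bound $q_m$ on
 every shape regular grid in terms of $\alpha$ and the constants of local
 Hardy inequalities for the mesh size (Theorem \ref{thm:upper}).
\item This bound is attained. Take the Poisson problem on a convex domain
 ($\alpha=1$) or on a polygon with largest angle $\pi/\alpha>\pi$. Grade the
 grids with exponent $\theta$ towards a regular interior set of codimension
 $c<2$, as in \eqref{grid}. If $0\leqslant\theta<1-c/2$, then the supremum of
 $q_m$ over these grids has the exact order
 \[ m^{-2\alpha\theta/(2-c)} \]
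 (Theorem \ref{thm:sharp}). This is $m^{-\alpha\theta}$ for a refined
 subdomain and $m^{-2\alpha\theta}$ for refinement along a hypersurface. For
 $\theta=0$ it shows that the bound of \cite{LXZ} cannot be replaced by one
 that tends to zero with $m$, even under full regularity.
\item For the lowest order Raviart--Thomas method on a family of planar
 bisection grids with $L$ levels of refinement at one point,
 $1/5-C\sqrt m/L\leqslant q_m\leqslant1/5+C/\sqrt m$
 (Theorem \ref{thm:fifth}).
\item The smallness of $h$ that \cite{LXZ} requires for the lowest order
 stabilized method cannot be traded for more smoothing. With a large fixed
 penalty, the algorithm diverges for each $m$ on some grids of a fixed shape
 regular family (Theorem \ref{thm:div}).
\end{itemize}

The lower bounds come from a pollution effect. A residual spread over many
small elements is hardly changed by the smoother. The corresponding error
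extends into regions with larger elements, where linear functions approximate
it less well. This mechanism needs no roughness of the domain or the
coefficient. It differs from that of Wong's recent examples of divergent
V-cycles \cite{Wong}, which are algebraic or use a coefficient jump, and need
at least three levels.

Several of our tools are borrowed. The splitting into smoothing and
approximation properties is classical \cite{BD,BH}. The use of residual
estimators in an a priori argument follows Gudi \cite{Gudi}. Mesh functions
with a small Lipschitz constant are known from the control of pollution in
adaptive methods \cite{DS}. We also rely on Veeser's localization of the best
approximation error \cite{Veeser}.

Section \ref{sec:pre} collects notation and known estimates. Section
\ref{sec:alg} states and proves the matching upper and lower bounds. Section
\ref{sec:app} treats the two lowest order examples. The appendices verify the
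assumptions on the smoother and on regularity.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedral
domain with a conforming, shape regular simplicial grid $\Th$. Let
$h_T=\diam T$ and $h=\max_Th_T$. The mesh size function $\hh$ is defined by
$\hh|_T=h_T$. The matrix $\bm a$ is bounded, uniformly SPD, and constant on
each element. We write $(\cdot,\cdot)$ and $\norm\cdot$ for the inner product
and norm of $L^2(\Omega)$, and add a subscript for other sets. Functions on
$\Omega$ are extended by zero. If $B$ is a ball, $tB$ is the concentric ball
with $t$ times the radius.

Put $D(\LL)=\{\phi\in H^1_0(\Omega):\LL\phi\in L^2(\Omega)\}$ and
\[
 \osc_T(\phi)=\min_{\bm p\in\mathbb R^d}\norm{\nabla\phi-\bm p}_T,\qquad
 \osc(\phi)^2=\sum_{T\in\Th}\osc_T(\phi)^2 .
\]
We write $\osc(\phi;H)$ when the sum is restricted to elements with
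$h_T\leqslant H$.

Fix $k\geqslant0$. The space $M_h$ consists of the functions that are
polynomials of degree at most $k$ on each face and vanish on
$\partial\Omega$. With $m_T(\mu)$ the mean of $\mu$ over $\partial T$, set
\begin{gather*}
 |\mu|_{h,\partial T}^2=h_T^{-1}\norm{\mu-m_T(\mu)}_{\partial T}^2,\qquad
 |\mu|_h^2=\sum_T|\mu|_{h,\partial T}^2,\\
 \tn\mu^2=\sum_Th_T^{-1}\norm\mu_{\partial T}^2,\qquad
 \langle\lam,\mu\rangle_h=\sum_Th_T\langle\lam,\mu\rangle_{\partial T}.
\end{gather*}
Note that $|\mu|_h\leqslant\tn\mu$. Let $V_h\subset H^1_0(\Omega)$ be the
space of continuous piecewise linear functions. Let $P_T^\partial$ be the
facewise $L^2$ projection onto polynomials of degree $k$ on $\partial T$, and
let $I_h:V_h\to M_h$ be the same projection on all faces. For $\mu\in M_h$,
let $K_h\mu$ be the elementwise linear function with the same face means as
$\mu$. By definition and by scaling,
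\begin{equation}\label{IK}
 K_hI_hv=v,\qquad \tn{I_hv}\lesssim\norm{v/\hh},\qquad
 \norm{K_h\mu/\hh}\lesssim\tn\mu .
\end{equation}

The constants hidden in $\lesssim$, $\gtrsim$ and $\sim$, and those denoted
by $C$, may depend on $\Omega$, $k$, the shape regularity, the bounds for
$\bm a$, and the fixed data in the hypotheses. They do not otherwise depend on
the grid, and they never depend on $m$.

\subsection{Estimates for linear elements}

We use four known facts. None of them requires quasi-uniformity.
\begin{description}
\item[(F1)] (\cite[Lemma 3.5 and its proof]{LXZ}) There is a linear map
 $P_h:M_h\to V_h$ with
 \[
 \norm{\nabla P_h\mu}_T^2\lesssim
 \sum_{\overline{T'}\cap\overline T\neq\emptyset}|\mu|^2_{h,\partial T'},
 \qquad \tn{\mu-I_hP_h\mu}\lesssim|\mu|_h .
 \]
\item[(F2)] (The construction of \cite{SZ}, with averaging over elements at
 interior nodes.) There is a linear projection $J_h:L^2(\Omega)\to V_h$ onto
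 $V_h$ with $\norm{J_hw/\hh}\lesssim\norm{w/\hh}$, and with
 $\norm{\nabla J_hw}\lesssim\norm{\nabla w}$ for $w\in H^1_0(\Omega)$.
\item[(F3)] (\cite{Veeser}) For $\phi\in H_0^1(\Omega)$,
 $\min_{v\in V_h}\norm{\nabla(\phi-v)}\sim\osc(\phi)$.
\item[(F4)] (\cite[Chapter 1]{Verf}) Let $v\in V_h$ be the Ritz projection of
 $\phi\in D(\LL)$. Put
 $E(v)^2=\sum_F\diam(F)\norm{[\bm a\nabla v\cdot\bm n]}_F^2$, where the
 brackets denote the jump across the interior face $F$. Then
 \[ \norm{\nabla(\phi-v)}+\norm{\hh\LL\phi}\sim E(v)+\norm{\hh\LL\phi}. \]
\end{description}

\subsection{HDG framework}

An HDG method is given by local spaces $V(T)$, $\bm W(T)$ and penalties
$\tau_T\geqslant0$, which we take constant on $\partial T$. For face data
$\lam$, the pair $(u_\lam,\bm\sigma_\lam)\in V(T)\times\bm W(T)$ solves
\begin{equation}\label{local}
\begin{aligned}
 (\bm a^{-1}\bm\sigma_\lam,\bm q)_T+(u_\lam,\dv\bm q)_T
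 &=\langle\lam,\bm q\cdot\bm n\rangle_{\partial T}
 &&\forall\bm q\in\bm W(T),\\
 -(v,\dv\bm\sigma_\lam)_T
 +\tau_T\langle P_T^\partial u_\lam-\lam,v\rangle_{\partial T}&=0
 &&\forall v\in V(T).
\end{aligned}
\end{equation}
The reduced system on $M_h$ has the bilinear form $a_h=\sum_Ta_T$, where
\[
 a_T(\lam,\mu)=(\bm a^{-1}\bm\sigma_\lam,\bm\sigma_\mu)_T
 +\tau_T\langle P_T^\partial u_\lam-\lam,
 P_T^\partial u_\mu-\mu\rangle_{\partial T}.
\]
We keep the numbering of the methods in \cite{LXZ}.
\begin{description}
\item[Type 1] (Raviart--Thomas): $V=P_k$, $\bm W=[P_k]^d+\bm xP_k$,
 $\tau_T=0$.
\item[Type 2] (Brezzi--Douglas--Marini): $k\geqslant1$, $V=P_{k-1}$,
 $\bm W=[P_k]^d$, $\tau_T=0$.
\item[Type 3:] $V=P_k$, $\bm W=[P_k]^d$, $0<\tau_T\lesssim1$.
\item[Type 4:] $V=P_{k+1}$, $\bm W=[P_k]^d$, $\tau_T\sim h_T^{-1}$.
\end{description}

\section{Two-level algorithm}\label{sec:alg}

\subsection{Algorithm description}

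Define $\A$ by $\langle\A\lam,\mu\rangle_h=a_h(\lam,\mu)$, and write
$\norm\lam_A^2=a_h(\lam,\lam)$. Let $\R:M_h\to M_h$ be a symmetric smoother.

\begin{algorithm}\label{alg}
One iteration for $\A\lam=b$ updates $\lam$ as follows.
\begin{enumerate}
\item Repeat $m$ times: $\lam\leftarrow\lam+\R(b-\A\lam)$.
\item Repeat twice: find $v\in V_h$ with
 $(\bm a\nabla v,\nabla w)=\langle b-\A\lam,I_hw\rangle_h$ for all
 $w\in V_h$, and set $\lam\leftarrow\lam+I_hv$.
\item Repeat step 1.
\end{enumerate}
\end{algorithm}

This is Algorithm 1 of \cite{LXZ} with $m$ smoothing steps and an exact
auxiliary solver. Let $\Sm=I-\R\A$, and let $\Cc$ be the error operator of
one correction in step 2. Both are self-adjoint for $a_h$. Hence the error
operator $\Sm^m\Cc^2\Sm^m$ has norm and spectral radius
\[ q_m:=\norm{\Cc\Sm^m}_A^2 . \]
Let $\Q$ be the $a_h$-orthogonal projection onto the orthogonal complement of
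$I_hV_h$. Since $\Cc\lam-\lam\in I_hV_h$,
\begin{equation}\label{qQ}
 q_m\geqslant\norm{\Q\Sm^m}_A^2 .
\end{equation}

\subsection{Main results}

\begin{assumption}\label{as:form}
For all $T\in\Th$, $\mu\in M_h$ and $w\in P_1(T)$,
\begin{align}
 a_T(\mu,\mu)&\sim|\mu|_{h,\partial T}^2,\label{equiv}\\
 a_T(P_T^\partial w,\mu)
 &=\langle\bm a\nabla w\cdot\bm n,\mu\rangle_{\partial T}.\label{patch}
\end{align}
\end{assumption}

\begin{assumption}\label{as:smooth}
The operator $\R$ is SPD for $\langle\cdot,\cdot\rangle_h$, the eigenvalues
of $\R\A$ lie in $(0,1]$, and $\langle\R^{-1}\mu,\mu\rangle_h\sim\tn\mu^2$
on $M_h$.
\end{assumption}

\begin{assumption}\label{as:reg}
There is $\alpha\in[0,1]$ such that, for $\phi\in D(\LL)$ and
$0<H\leqslant r$,
\[
 \osc(\phi;H)\lesssim(H/r)^\alpha
 \big(\norm{\nabla\phi}+r\norm{\LL\phi}\big).
\]
\end{assumption}

\begin{rem}
Condition \eqref{equiv} is Assumption 1 of \cite{LXZ} and holds for all four
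types; see \cite[Section 4]{LXZ}. Condition \eqref{patch} is what we mean by
exactness for linear functions. It holds for all four types except Type 3
with $k=0$. Indeed, for $\lam=P_T^\partial w$ we have
$\bm\sigma_\lam=\bm a\nabla w$ and $\tau_T(P_T^\partial u_\lam-\lam)=0$, and
we take $\bm q=\bm a\nabla w$ in \eqref{local} for $\mu$. Under
\eqref{patch}, $a_h(I_hv,I_hw)=(\bm a\nabla v,\nabla w)$ on $V_h$. Then
$\Cc=\Q$, and \eqref{qQ} is an equality.
\end{rem}

\begin{rem}
Given \eqref{equiv}, symmetric Gauss--Seidel in the nodal basis satisfies
Assumption \ref{as:smooth} for every ordering (Appendix \ref{app:gs}).
Assumption \ref{as:reg} follows from \eqref{reg}. For $\bm a=I$ it holds with
$\alpha=1$ on convex domains, and with the endpoint value
$\alpha=\pi/\omega$ on a polygon with largest angle $\omega>\pi$ (Appendix
\ref{app:reg}).
\end{rem}

The grid enters the upper bound through one function. For $R\geqslant1$, let
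$\kappa(R)$ be the least constant such that
\begin{equation}\label{kappa}
 \norm{w/\hh}^2\leqslant\kappa(R)\norm{\nabla w}^2
\end{equation}
whenever $w\in H_0^1(\Omega)$ vanishes outside a ball $B(y,Rh_T)$ with
$T\in\Th$ and $y\in\overline T$. An element bubble shows that
$\kappa(R)\gtrsim1$. On quasi-uniform grids $\kappa(R)\lesssim R^2$.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:form}--\ref{as:reg}, for all integers
$m\geqslant1$ and $J\geqslant0$,
\begin{equation}\label{upper}
 q_m^{1/2}\lesssim2^{-\alpha J}
 +m^{-1/2}\sum_{j=0}^J2^{-\alpha j}\kappa(2^j)^{1/2}.
\end{equation}
In particular, if $\kappa(R)\lesssim R^{2/\gamma}$ with $0<\gamma\leqslant1$
and $\alpha\gamma<1$, then $q_m\lesssim m^{-\alpha\gamma}$.
\end{thm}

We next describe the graded grids. Let $\Gamma\subset\Omega$ be compact and
nonempty, and put $\Gamma_t=\{x\in\mathbb R^d:\dist(x,\Gamma)<t\}$. We call
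$\Gamma$ \emph{regular of codimension $c$} if
\begin{equation}\label{vol}
 |\Gamma_t\cap B(x,s)|\lesssim t^cs^{d-c}
 \qquad(x\in\mathbb R^d,\ t,s>0),
\end{equation}
and the reverse inequality holds when $x\in\Gamma$ and
$t\leqslant s\leqslant1$. A closed ball has $c=0$. A segment in the plane, or
a flat polygon in space, has $c=1$. We consider a uniformly shape regular
family of grids, indexed by $\delta\in(0,1]$, with
\begin{equation}\label{grid}
 \hh(x)\sim\delta^\theta\big(\delta+\dist(x,\Gamma)\big)^{1-\theta},
 \qquad\theta\in[0,1]\text{ fixed}.
\end{equation}
The case $\theta=1$ is quasi-uniform, and $\theta=0$ is geometric refinement.

Such grids exist, because the right side $g$ of \eqref{grid} is 1-Lipschitz.
Starting from a suitably labelled initial grid, apply newest vertex bisection
to each $T$ as long as $h_T>\min_Tg$. Refining $T$ only creates elements $T'$
with $h_T+\dist(T,T')\lesssim h_{T'}$ \cite{Stev}, so $g\lesssim\hh$ is
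preserved.

\begin{thm}\label{thm:sharp}
Let $\bm a=I$. Let $\Omega$ be convex, with $\alpha=1$, or a polygon with
largest angle $\omega>\pi$, with $\alpha=\pi/\omega$. Let $\Gamma$ be regular
of codimension $c\in[0,2)$, let the grids satisfy \eqref{grid} with
$0\leqslant\theta<1-c/2$, and put
\[ \gamma=\frac{2\theta}{2-c}\in[0,1). \]
Under Assumptions \ref{as:form} and \ref{as:smooth},
\begin{equation}\label{sharp}
 \sup_{0<\delta\leqslant1}q_m\sim m^{-\alpha\gamma}\qquad(m\geqslant1).
\end{equation}
If $\Omega$ is convex or $\theta=0$, there is a constant $\varepsilon_0>0$
such that every individual grid of the family satisfies
\begin{equation}\label{each}
 q_m\sim m^{-\gamma}\qquad
 (1\leqslant m\leqslant\varepsilon_0\delta^{c-2}).
\end{equation}
\end{thm}

\begin{rem}
Inequality \eqref{qQ} holds for any linear auxiliary solver, provided the
second correction uses the adjoint solver as in \cite{LXZ}. So the lower
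bounds of Theorem \ref{thm:sharp} cannot be avoided by rescaling or replacing
the auxiliary operator. The threshold $\theta=1-c/2$ is discussed in Remark
\ref{rem:threshold}.
\end{rem}

\subsection{Convergence analysis}

\subsubsection{Proof of Theorem \ref{thm:upper}}

We measure the residual of $\lam\in M_h$ by
\[
 \norm\lam_*=\sup_{0\neq\mu\in M_h}\frac{a_h(\lam,\mu)}{\tn\mu}.
\]
By \eqref{equiv}, $\norm\lam_*\lesssim\norm\lam_A$.

\begin{lem}\label{lem:smooth}
Under Assumption \ref{as:smooth}, for all $\lam\in M_h$,
\begin{gather}
 \norm{\Sm^m\lam}_A\leqslant\norm\lam_A,\qquad
 \norm{\Sm^m\lam}_*\lesssim m^{-1/2}\norm\lam_A,\label{sm1}\\
 \norm{\lam-\Sm^m\lam}_A\lesssim m^{1/2}\norm\lam_*,\qquad
 \norm{\lam-\Sm^m\lam}_*\lesssim\norm\lam_*.\label{sm2}
\end{gather}
\end{lem}
\begin{proof}
By duality,
$\norm\lam_*^2\sim\langle\R\A\lam,\A\lam\rangle_h=a_h(\R\A\lam,\lam)$.
Expand $\lam$ in $a_h$-orthogonal eigenvectors of $\R\A$. For $t\in(0,1]$ we
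have $t(1-t)^{2m}\leqslant1/m$ and
$(1-(1-t)^m)^2\leqslant\min\{1,mt\}$, and the four estimates follow.
\end{proof}

We call $\lam\in M_h$ and $\phi\in D(\LL)$ \emph{matched} if
$a_h(\lam,I_hw)=(\LL\phi,w)$ for all $w\in V_h$. The next lemma transfers
both upper and lower bounds between the discrete and continuous problems.

\begin{lem}\label{lem:match}
Let Assumption \ref{as:form} hold.
\begin{enumerate}
\item[(i)] If $\lam$ and $\phi$ are matched and
 $\eta=\norm\lam_*+\norm{\hh\LL\phi}$, then
 $\norm{\Q\lam}_A+\eta\sim\osc(\phi)+\eta$.
\item[(ii)] Every $\lam$ has a matched $\phi$ with
 $\norm{\nabla\phi}\lesssim\norm\lam_A$ and
 $\norm{\hh\LL\phi}\lesssim\norm\lam_*$.
\item[(iii)] Every $\phi$ has a matched $\lam$ with
 $\norm\lam_*\lesssim\norm{\hh\LL\phi}$ and
 $\norm\lam_A\lesssim\norm{\nabla\phi}+\norm{\hh\LL\phi}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $v$ be the Ritz projection of $\phi$. For $w\in V_h$ we have
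$a_h(I_hv,I_hw)=(\LL\phi,w)=a_h(\lam,I_hw)$, so $e:=\Q\lam=\lam-I_hv$. By
orthogonality, (F1) and \eqref{equiv},
\[ \norm e_A^2=a_h(e,e-I_hP_he)\lesssim\norm e_*\norm e_A . \]
Hence $\norm e_A\sim\norm e_*$. By \eqref{patch},
$a_h(I_hv,\mu)=\sum_F\langle[\bm a\nabla v\cdot\bm n],\mu\rangle_F$. The
jumps are constant on each face, so
$\mu|_F=\diam(F)[\bm a\nabla v\cdot\bm n]$ defines an element of $M_h$.
Together with the Cauchy--Schwarz inequality this gives
$\norm{I_hv}_*\sim E(v)$. The triangle inequality for $\norm\cdot_*$ now
yields $\norm e_A+\norm\lam_*\sim E(v)+\norm\lam_*$. Apply (F4) and (F3).

(ii) Define $f\in L^2(\Omega)$ by $(f,w)=a_h(\lam,I_hJ_hw)$ for
$w\in L^2(\Omega)$, and put $\phi=\LL^{-1}f$. The pair is matched since $J_h$
is a projection. By (F2) and \eqref{IK},
$|(f,w)|\lesssim\norm\lam_*\norm{w/\hh}$. For $w\in H^1_0(\Omega)$ we also
have $|(f,w)|\lesssim\norm\lam_A\norm{\nabla w}$. These two inequalities give
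the two bounds.

(iii) Define $\lam$ by $a_h(\lam,\mu)=(\LL\phi,K_h\mu)$ for $\mu\in M_h$. By
\eqref{IK} the pair is matched and $\norm\lam_*\lesssim\norm{\hh\LL\phi}$.
Finally $\lam=I_hv+\Q\lam$ with $\norm{I_hv}_A\lesssim\norm{\nabla\phi}$, and
(i) bounds $\Q\lam$ because $\osc(\phi)\leqslant\norm{\nabla\phi}$.
\end{proof}

Assumption \ref{as:reg} involves a single length $r$. We now allow $r$ to
vary in space. Let $r:\overline\Omega\to(0,\infty)$ be 1-Lipschitz. By the
Vitali lemma, $\overline\Omega$ is covered by finitely many balls
\begin{equation}\label{cover}
 B_i=B(x_i,s_i),\qquad x_i\in\overline\Omega,\quad s_i=r(x_i)/20,
\end{equation}
such that the balls $\frac15B_i$ are disjoint. On $\Omega\cap10B_i$ we have
$r\sim s_i$. If $10B_i$ meets $10B_j$, then $s_i\leqslant3s_j$. So the balls
$10B_i$ have bounded overlap.

\begin{lem}\label{lem:weight}
Let Assumption \ref{as:reg} hold. If $r$ is 1-Lipschitz and
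$r\geqslant R\hh$ for some $R\geqslant1$, then
\[
 \osc(\phi)\lesssim R^{-\alpha}\big(\norm{\nabla\phi}+\norm{r\LL\phi}\big)
 \qquad\forall\phi\in D(\LL).
\]
\end{lem}
\begin{proof}
We may assume $R\geqslant21$. Fix a ball $B=B_i$ of \eqref{cover}, with
radius $s$. Put $f=\LL\phi$ and
$M=\norm{\nabla\phi}_{10B}+s\norm f_{10B}$. We shall construct
$\psi\in D(\LL)$ with
\begin{equation}\label{loc}
 \nabla\psi=\nabla\phi\ \text{ in }\Omega\cap2B,\qquad
 \norm{\nabla\psi}+s\norm{\LL\psi}\lesssim M .
\end{equation}
A cutoff alone does not give this, because $\bm a$ may be discontinuous.

For $w\in H^1_0(\Omega)$, let $\bar w$ be its mean over $5B$ if
$6B\subset\Omega$, and let $\bar w=0$ otherwise. In the second case
$|7B\setminus\Omega|\gtrsim s^d$, since $\Omega$ is a bounded Lipschitz
domain. In both cases
\begin{equation}\label{poin}
 \norm{w-\bar w}_{5B}\lesssim s\norm{\nabla w}_{7B}.
\end{equation}
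Take $\chi\in C_c^\infty(4B)$ with $\chi=1$ on $3B$ and
$|\chi|+s|\nabla\chi|\lesssim1$. Then
$\zeta=\chi(\phi-\bar\phi)\in H_0^1(\Omega)$. Put
$U=\Omega\cap(5B\setminus\overline{2B})$, and let $W$ be the orthogonal
complement of $H^1_0(U)$ in $H^1_0(\Omega)$ for the inner product
$(\bm a\nabla\cdot,\nabla\cdot)$. Each $w\in W$ satisfies $\LL w=0$ in $U$.
Caccioppoli's inequality therefore gives
$\norm{\nabla w}_{4B\setminus3B}\lesssim s^{-1}\norm w_{5B}$. From the
identity
\[
 (\bm a\nabla\zeta,\nabla w)=(f,\chi w)-(\bm a\nabla\phi\cdot\nabla\chi,w)
 +((\phi-\bar\phi)\bm a\nabla\chi,\nabla w)
\]
and \eqref{poin} we obtain
$|(\bm a\nabla\zeta,\nabla w)|\lesssim s^{-1}M\norm w_{5B}$ on $W$. By the
Hahn--Banach theorem there is $g\in L^2(\Omega\cap5B)$ with
\[
 s\norm g\lesssim M,\qquad
 (g,w)=(\bm a\nabla\zeta,\nabla w)\quad\forall w\in W.
\]
If $6B\subset\Omega$, then $W$ contains a function equal to one on $5B$, so
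$g$ has mean zero. Thus in both cases
$|(g,w)|=|(g,w-\bar w)|\lesssim M\norm{\nabla w}$ for all
$w\in H_0^1(\Omega)$. Hence $\psi=\LL^{-1}g$ satisfies the bound in
\eqref{loc}. Moreover $\psi-\zeta$ is orthogonal to $W$. It therefore belongs
to $H_0^1(U)$ and vanishes in $2B$. This proves \eqref{loc}.

Every element that meets $B$ has $h_T\leqslant H:=21s/R\leqslant s$, and so
lies in $2B$. Assumption \ref{as:reg}, applied to $\psi$ with the length $s$,
gives
\[
 \sum_{T\cap B\neq\emptyset}\osc_T(\phi)^2\leqslant\osc(\psi;H)^2
 \lesssim R^{-2\alpha}M^2 .
\]
Summing over the balls completes the proof.
\end{proof}

\begin{lem}\label{lem:approx}
Under Assumptions \ref{as:form} and \ref{as:reg}, for all $J\geqslant0$ and
$\lam\in M_h$,
\begin{equation}\label{approx}
 \norm{\Q\lam}_A\lesssim2^{-\alpha J}\norm\lam_A
 +\sum_{j=0}^J2^{-\alpha j}\kappa(2^j)^{1/2}\,\norm\lam_* .
\end{equation}
\end{lem}
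\begin{proof}
Put $r_j(x)=\max_T\big(2^jh_T-\dist(x,T)\big)$. These functions are
1-Lipschitz, increase with $j$, and satisfy $r_j\geqslant2^j\hh$. If $T$
attains the maximum and $y\in\overline T$ is nearest to $x$, then
$B(x,r_j(x))\subset B(y,2^jh_T)$.

Take the covering \eqref{cover} for $r_j$, and cutoffs
$\chi_i\in C_c^\infty(2B_i)$ with $\chi_i=1$ on $B_i$ and
$|\chi_i|+s_i|\nabla\chi_i|\lesssim1$. By the inclusion above, \eqref{kappa}
with $R=2^j$ applies to $\chi_iw$. Summing over $i$ gives
\begin{equation}\label{ims}
 \norm{w/\hh}^2\lesssim\kappa(2^j)
 \big(\norm{\nabla w}^2+\norm{w/r_j}^2\big)
 \qquad\forall w\in H^1_0(\Omega).
\end{equation}

Let $\phi$ be as in Lemma \ref{lem:match}(ii), and put $f=\LL\phi$. Let
$\psi_j\in H_0^1(\Omega)$ solve $\LL\psi_j+r_j^{-2}\psi_j=f$. Testing with
$\psi_j$ and using \eqref{ims}, we find
\[
 \norm{\nabla\psi_j}+\norm{\psi_j/r_j}\lesssim
 t_j:=\kappa(2^j)^{1/2}\norm{\hh f}.
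\]
The numbers $t_j$ are nondecreasing. We split
\[ \phi=\psi_0+\sum_{j=1}^J(\psi_j-\psi_{j-1})+(\phi-\psi_J), \]
and note that
$\LL(\psi_j-\psi_{j-1})=r_{j-1}^{-2}\psi_{j-1}-r_j^{-2}\psi_j$ and
$\LL(\phi-\psi_J)=r_J^{-2}\psi_J$. Lemma \ref{lem:weight}, with the weights
$r_{j-1}$ and $r_J$ respectively, gives
\[
 \osc(\psi_j-\psi_{j-1})\lesssim2^{-\alpha j}t_j,\qquad
 \osc(\phi-\psi_J)\lesssim2^{-\alpha J}(\norm{\nabla\phi}+t_J).
\]
Also $\osc(\psi_0)\lesssim t_0$. Since $\osc$ is a seminorm, we may add these
bounds. Lemma \ref{lem:match}(i), (ii) and $\kappa(1)\gtrsim1$ then give
\eqref{approx}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Apply \eqref{approx} to $\Sm^m\lam$ and use \eqref{sm1}. This proves
\eqref{upper}. Suppose now that $\kappa(R)\lesssim R^{2/\gamma}$ and
$\beta:=\alpha\gamma<1$. The sum in \eqref{approx} is then
$\lesssim2^{J(1/\gamma-\alpha)}$. Given $t\geqslant1$, choose $J$ with
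$2^J\leqslant t^\gamma<2^{J+1}$. We obtain
\begin{equation}\label{beta}
 \norm{\Q\lam}_A\lesssim t^{-\beta}\big(\norm\lam_A+t\norm\lam_*\big)
 \qquad\forall t\geqslant1,\ \lam\in M_h .
\end{equation}
With $t=\sqrt m$ and \eqref{sm1}, this gives $q_m\lesssim m^{-\beta}$.
\hfill$\Box$

\subsubsection{Proof of Theorem \ref{thm:sharp}}

The hypotheses of Theorem \ref{thm:sharp} are in force in Lemmas
\ref{lem:hardy}--\ref{lem:test}.

\begin{lem}\label{lem:hardy}
For every ball $B\subset\mathbb R^d$ of radius $r$,
\begin{equation}\label{hardy}
 \norm{w/\hh}_{\Omega\cap B}^2\lesssim(r/\delta)^{2-c}\norm{\nabla w}_B^2
 \qquad\forall w\in H_0^1(B).
\end{equation}
Moreover, \eqref{beta} holds with $\beta=\alpha\gamma$.
\end{lem}
\begin{proof}
Let $V=\hh^{-2}$ in $\Omega$ and $V=0$ outside. Split $\Omega$ into the
layers where $\delta+\dist(x,\Gamma)\sim2^i\delta$. Since $c<2-2\theta$,
\eqref{vol} and \eqref{grid} give
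\[
 \int_{B(x,s)}V\lesssim
 \sum_{i\geqslant0}\delta^{-2}2^{-2i(1-\theta)}(2^i\delta)^cs^{d-c}
 \lesssim\delta^{c-2}s^{d-c}.
\]
The Green function of $-\Delta$ on $B$ satisfies
$G(x,y)\lesssim\int_{|x-y|}^{4r}s^{1-d}\,ds$. By Fubini's theorem,
\begin{equation}\label{green}
 \int_BG(x,y)V(y)\,dy\lesssim\int_0^{4r}s^{1-d}\int_{B(x,s)}V\,dy\,ds
 \lesssim(r/\delta)^{2-c}.
\end{equation}
The best constant in \eqref{hardy} is the largest eigenvalue of the operator
$w\mapsto\int_BG(\cdot,y)V(y)w(y)\,dy$. Its eigenfunction is bounded, so this
eigenvalue is at most the supremum of the left side of \eqref{green}. This
proves \eqref{hardy}.

If $\theta=0$, then $\beta=0$ and \eqref{beta} is trivial. For $\theta>0$ it
suffices to show $\kappa(R)\lesssim R^{2/\gamma}$. Let $y\in\overline T$,
$r=Rh_T$ and $D=\delta+\dist(y,\Gamma)$, so that
$h_T\sim\delta^\theta D^{1-\theta}$. If $r\leqslant D/2$, then $\hh\sim h_T$
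on $\Omega\cap B(y,r)$, and Friedrichs' inequality gives a constant
$\lesssim R^2\leqslant R^{2/\gamma}$. If $r>D/2$, then
$D/\delta\lesssim R^{1/\theta}$. Hence
$r/\delta\sim R(D/\delta)^{1-\theta}\lesssim R^{1/\theta}$, and \eqref{hardy}
gives a constant $\lesssim R^{(2-c)/\theta}=R^{2/\gamma}$.
\end{proof}

The lower bound uses the upper bound \eqref{beta} to control the part of the
error that the smoother removes.

\begin{lem}\label{lem:crit}
Let $\beta=\alpha\gamma$. Suppose that $N\geqslant1$ and $\phi\in D(\LL)$
satisfy
\begin{equation}\label{test}
 \norm{\nabla\phi}+N\norm{\hh\LL\phi}\lesssim1,\qquad
 \osc(\phi)\gtrsim N^{-\beta}.
\end{equation}
There is $K_0\geqslant1$, independent of $N$, $m$ and $\delta$, such that
$\norm{\Q\Sm^m}_A\gtrsim N^{-\beta}$ whenever $N\geqslant K_0\sqrt m$.
\end{lem}
\begin{proof}
Take $\lam$ from Lemma \ref{lem:match}(iii). Then $\norm\lam_A\lesssim1$ and
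$\norm\lam_*\lesssim N^{-1}$. By Lemma \ref{lem:match}(i),
$\norm{\Q\lam}_A\geqslant C^{-1}N^{-\beta}-CN^{-1}$. Apply \eqref{beta} with
$t=\sqrt m$ to $\lam-\Sm^m\lam$. By \eqref{sm2},
\[ \norm{\Q(\lam-\Sm^m\lam)}_A\lesssim m^{(1-\beta)/2}N^{-1}. \]
It follows that
\[
 \norm{\Q\Sm^m\lam}_A\geqslant
 N^{-\beta}\Big(C^{-1}-C(\sqrt m/N)^{1-\beta}\Big).
\]
Since $\beta<1$, the bracket is at least $1/(2C)$ when $N/\sqrt m$ is large
enough.
\end{proof}

\begin{lem}\label{lem:test}
There is $\ell_0\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] Let $\Omega$ be convex or $\theta=0$. If
 $\delta\leqslant\ell\leqslant\ell_0$, then some $\phi$ satisfies
 \eqref{test} with $N=(\ell/\delta)^{1-c/2}$.
\item[(ii)] Let $\Omega$ be a nonconvex polygon and $\theta>0$. If $\delta$
 is small enough, then some $\phi$ satisfies \eqref{test} with
 $N=(\ell_0/\delta)^{1-c/2}$.
\end{enumerate}
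The constants in \eqref{test} do not depend on $\ell$ or $\delta$.
\end{lem}
\begin{proof}
Place the origin at a point of $\Gamma$ with largest first coordinate. Then
$y_1<\delta$ for all $y\in\Gamma_\delta$. For $\delta\leqslant s\leqslant1$,
let $f_s$ be the indicator function of $\Gamma_\delta\cap B(0,s)$ divided by
the measure of this set. That measure is $\sim\delta^cs^{d-c}$, and
$\hh\sim\delta$ on $\Gamma_\delta\cap\Omega$. Hence
\begin{equation}\label{fs}
 \norm{\hh f_s}^2\lesssim(\delta/s)^{2-c}s^{2-d}.
\end{equation}

(i) Here $\beta=\gamma$. We first fix a constant $\Lambda\geqslant6$, as
specified below, and then $\ell_0$ with $\Lambda\ell_0\leqslant1$ and
$B(0,2\Lambda\ell_0)\subset\Omega$. Put
\[ f=f_\ell-f_{\Lambda\ell},\qquad\phi=\LL^{-1}f. \]
By \eqref{fs}, $\norm{\hh f}\lesssim N^{-1}\ell^{1-d/2}$. Let $\chi$ be a
standard cutoff for $B(0,\Lambda\ell)$ in $B(0,2\Lambda\ell)$, and let
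$\bar\phi$ be the mean of $\phi$ over the larger ball. Since $f$ has mean
zero, \eqref{hardy} and Poincar\'e's inequality give
\[
 \norm{\nabla\phi}^2=(f,\chi(\phi-\bar\phi))
 \lesssim\norm{\hh f}\,N\norm{\nabla\phi}.
\]
Thus $\norm{\nabla\phi}+N\norm{\hh f}\lesssim\ell^{1-d/2}$.

We claim that
\begin{equation}\label{hess}
 \partial_1^2\phi\gtrsim\ell^{-d}\qquad
 \text{in }B':=B(5\ell\bm e_1,\ell).
\end{equation}
Let $\Phi$ be the fundamental solution of $-\Delta$. Then
$\partial_1^2\Phi(z)$ is a positive multiple of $(dz_1^2-|z|^2)/|z|^{d+2}$.
Let $x\in B'$. For $|y|<\ell$, the vector $x-y$ has first component between
$3\ell$ and $7\ell$, and its transverse part has length at most $2\ell$. So
$(\partial_1^2\Phi*f_\ell)(x)\geqslant C_d\ell^{-d}$, where $C_d>0$ depends
only on $d$.

For $y\in\Gamma_\delta$ we have
$|x-y|\geqslant\max\{3\ell,|y|-6\ell\}\gtrsim\ell+|y|$. Splitting the
integral at $|y|=\sqrt\Lambda\,\ell$ and using \eqref{vol}, we get
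\[
 |(\partial_1^2\Phi*f_{\Lambda\ell})(x)|\leqslant
 C\ell^{-d}\big(\Lambda^{-(d-c)/2}+\Lambda^{-d/2}\big),
\]
with $C$ independent of $\Lambda$. Fix $\Lambda$ so that this is at most
$C_d\ell^{-d}/2$.

The function $\phi-\Phi*f$ is harmonic in $\Omega$. Its boundary values are
bounded by a constant, because $\norm f_{L^1}\leqslant2$ and the support of
$f$ has distance at least $\dist(0,\partial\Omega)/2$ from $\partial\Omega$.
The ball $B'$ also has at least this distance from $\partial\Omega$. So the
second derivatives of $\phi-\Phi*f$ on $B'$ are bounded by a constant, and
\eqref{hess} follows after decreasing $\ell_0$.

On $B'$ we have $\dist(x,\Gamma)\sim\ell$. Every element $T$ that meets
$\frac12B'$ thus has $h_T\sim\delta^\theta\ell^{1-\theta}\leqslant\ell$. By
shape regularity, $T\cap B'$ contains a ball of radius $\gtrsim h_T$. Using
\eqref{hess} on this ball gives $\osc_T(\phi)^2\gtrsim\ell^{-2d}h_T^2|T|$.
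These elements cover $\frac12B'$, so
\[
 \osc(\phi)\gtrsim\ell^{1-d/2}(\delta/\ell)^\theta=\ell^{1-d/2}N^{-\gamma}.
\]
The function $\ell^{d/2-1}\phi$ satisfies \eqref{test}.

(ii) Put $\phi=\LL^{-1}f_{\ell_0}$. By \eqref{fs}, and by \eqref{hardy} on a
ball containing $\Omega$, the first part of \eqref{test} holds. Take polar
coordinates $(\varrho,t)$, $0<t<\omega$, at a corner of angle $\omega$. In a
fixed small sector at this corner $\phi$ is harmonic, and
\[ \phi=\sum_{n\geqslant1}b_n\varrho^{n\alpha}\sin(n\alpha t). \]
Fix a closed circular arc inside the sector, centred at the corner. The Green
function of $\Omega$ has a positive lower bound on the product of this arc
and $\overline{B(0,\ell_0)}$. Hence $\phi\gtrsim1$ on the arc. Since also
$\phi\geqslant0$ in $\Omega$, the first Fourier coefficient satisfies
$b_1\gtrsim1$.

Let $T$ be an element at the corner, so that
$h_T\sim\delta^\theta\sim N^{-\gamma}$. For small $\delta$ it lies in the
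sector. Put $u_1=\varrho^\alpha\sin(\alpha t)$. The terms of the series are
orthogonal in energy on every subsector $\varrho<r$, and
$\norm{\nabla\phi}\lesssim1$. Therefore
$\norm{\nabla(\phi-b_1u_1)}_T\lesssim h_T^{2\alpha}$. The function $u_1$ is
homogeneous and is not affine on any triangle. By scaling and compactness of
the set of admissible shapes, $\osc_T(u_1)\gtrsim h_T^\alpha$. For small
$\delta$ we conclude that
$\osc(\phi)\gtrsim h_T^\alpha\sim N^{-\alpha\gamma}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:sharp}.}
Lemma \ref{lem:hardy} and \eqref{sm1} give $q_m\lesssim m^{-\alpha\gamma}$ on
every grid of the family. For the lower bounds put $N=K_0\sqrt m$, with $K_0$
from Lemma \ref{lem:crit}.

Suppose that $\Omega$ is convex or $\theta=0$. Define $\ell\geqslant\delta$
by $(\ell/\delta)^{1-c/2}=N$. The condition $\ell\leqslant\ell_0$ means
$m\leqslant\varepsilon_0\delta^{c-2}$ with
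$\varepsilon_0=K_0^{-2}\ell_0^{2-c}$. Lemmas \ref{lem:test}(i) and
\ref{lem:crit}, with \eqref{qQ}, give \eqref{each} and hence \eqref{sharp}.

In the remaining case, choose $\delta$ by $(\ell_0/\delta)^{1-c/2}=N$. After
increasing $K_0$, this $\delta$ is small enough for Lemma
\ref{lem:test}(ii). Lemma \ref{lem:crit} gives
$q_m\gtrsim m^{-\alpha\gamma}$ on that grid. \hfill$\Box$

\begin{rem}\label{rem:threshold}
The restriction on $\theta$ marks a real threshold. If
$1-c/2<\theta\leqslant1$, then \eqref{vol} gives
$\int_{B(x,s)}V\lesssim\delta^{-2\theta}s^{d-2+2\theta}$. The proof of Lemma
\ref{lem:hardy} then yields the constant $(r/\delta)^{2\theta}$ in
\eqref{hardy}, and $\kappa(R)\lesssim R^2$. By Theorem \ref{thm:upper},
$q_m\lesssim m^{-\alpha}$ if $\alpha<1$, and
$q_m\lesssim m^{-1}\log^2(m+1)$ if $\alpha=1$. So the classical exponent is
recovered. We do not determine the exact order for $\theta\geqslant1-c/2$.
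\end{rem}

\begin{rem}
Replace $\Sm^m$ by $p(\R\A)$, where $p$ has degree $m$, $p(0)=1$, and
$|p|\leqslant1$ on $[0,1]$. Markov's inequality gives
$(1-p(t))^2\leqslant4\min\{1,m^2t\}$. Hence \eqref{sm2}, and with it the
lower bounds of Theorem \ref{thm:sharp}, hold with $m^2$ in place of $m$. In
particular, Chebyshev acceleration does not restore decay when $\theta=0$.
\end{rem}

\section{Applications to the lowest order methods}\label{sec:app}

In this section $k=0$ and $\Omega=(-1,1)^2$. Then $\tn\mu^2$ is equivalent to
the sum of the squares of the edge values $\mu(e)$. Put
\[
 a_0(\lam,\mu)=\sum_T(\bm a\nabla K_h\lam,\nabla K_h\mu)_T,\qquad
 s_h(\lam,\mu)=\sum_T\tau_T
 \langle\lam-m_T(\lam),\mu-m_T(\mu)\rangle_{\partial T}.
\]
For Type 1, \eqref{patch} shows that $a_h=a_0$, the Crouzeix--Raviart form.
For Type 3, \eqref{local} gives $\bm\sigma_\lam=\bm a\nabla K_h\lam$ and
$u_\lam=m_T(\lam)$, so $a_h=a_0+s_h$.

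\subsection{Geometric refinement towards a point}

A point in the plane has codimension two, a case that Theorem
\ref{thm:sharp} leaves out. Geometric refinement towards a point also
destroys the decay, and on the following grids the limit can be computed.

The axes and diagonals divide $\Omega$ into eight octants. In the first one
put $z_0=(1,1)$, $z_1=(1,0)$ and $z_{n+2}=z_n/2$. For $L\geqslant2$, divide
this octant into the triangles
\[
 T_n=[z_n,z_{n+1},z_{n+2}]\quad(0\leqslant n<L),\qquad T_L=[z_L,z_{L+1},0].
\]
Reflection into the other octants gives a conforming grid $\mathcal G_L$ of
$8(L+1)$ right isosceles triangles. It results from bisecting the elements at
the origin $L$ times. Let $\bm a=a_iI$ on the $i$-th octant, with arbitrary
constants $a_i>0$.

\begin{thm}\label{thm:fifth}
Let Assumption \ref{as:smooth} hold. For Type 1 with $k=0$ on $\mathcal G_L$,
\[
 \frac15-\frac{C\sqrt m}{L}\leqslant q_m\leqslant\frac15+\frac C{\sqrt m}.
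\]
In particular $\lim_{m\to\infty}\sup_Lq_m=1/5$, whatever the values $a_i$.
The lower bound also holds for Type 3 with $k=0$.
\end{thm}
\begin{proof}
\emph{Step 1: radial functions.}
Let $e_n=[z_n,z_{n+1}]$, and let $e_n^i$ be its copy in the $i$-th octant.
For $g=(g_0,\dots,g_L)$ with $g_L=0$, put $p_n=\sum_{j<n}g_j$ and
$g'=(g_n-g_{n-1})_{n=1}^L$. We write $|\cdot|$ for the Euclidean norm. Define
$\lam_g\in M_h$ to be invariant under the reflections, equal to $p_n$ on
$e_n$ and on $[z_n,z_{n+2}]$ for $n<L$, and equal to $p_L$ on $\partial T_L$.

On $T_n$, $n<L$, use orthonormal coordinates in which $z_{n+2}=(0,0)$,
$z_n=(b,0)$ and $z_{n+1}=(0,b)$. Then $\nabla K_h\lam_g=(-2g_n/b,0)$. For any
$\mu$, the first component of $\nabla K_h\mu$ is
$2(\mu(e_n)-\mu(e_{n+1}))/b$. Hence
$(\nabla K_h\lam_g,\nabla K_h\mu)_{T_n}=2g_n(\mu(e_{n+1})-\mu(e_n))$. With
$\bar a=\sum_ia_i$, summation gives
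\begin{equation}\label{radial}
 a_0(\lam_g,\mu)=-2\sum_{n=1}^Lg_n'\sum_{i=1}^8a_i\mu(e_n^i),\qquad
 a_0(\lam_g,\lam_g)=2\bar a|g|^2 .
\end{equation}
For Type 1 it follows that $\norm{\lam_g}_*\sim|g'|$.

For $v\in V_h$, put $y_n=v(z_{n+1})-v(z_n)$ and $x_n=2g_n-y_n-y_{n+1}$. Then
$y_0=0$, and $\nabla v=-(y_n+y_{n+1},\,y_{n+1})/b$ on $T_n$. Therefore
\begin{equation}\label{layer}
 \norm{\nabla(K_h\lam_g-v)}_{T_n}^2=\tfrac12(x_n^2+y_{n+1}^2),\qquad n<L.
\end{equation}

\emph{Step 2: lower bound.}
Since $y_0=g_L=0$,
\[ \sum_{n<L}\big(g_nx_n+(g_n+g_{n+1})y_{n+1}\big)=2|g|^2 . \]
The squares of the coefficients of $x_n$ and $y_{n+1}$ sum to at most
$5|g|^2$. By the Cauchy--Schwarz inequality,
$\sum_{n<L}(x_n^2+y_{n+1}^2)\geqslant\frac45|g|^2$. The same argument applies
in every octant, so
\begin{equation}\label{dist}
 a_0(\lam_g-I_hv,\lam_g-I_hv)\geqslant\tfrac15a_0(\lam_g,\lam_g)
 \qquad\forall v\in V_h .
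\end{equation}
Take $g_n=\sin(\pi n/L)$. Then $|g|^2=L/2$ and $|g'|\lesssim|g|/L$. For
Type 1, \eqref{qQ}, \eqref{sm2} and \eqref{dist} give
\[
 q_m^{1/2}\geqslant
 \frac{\norm{\Q\lam_g}_A-\norm{\lam_g-\Sm^m\lam_g}_A}{\norm{\lam_g}_A}
 \geqslant\frac1{\sqrt5}-\frac{C\sqrt m}L .
\]
For Type 3, note that $h_{T_n}\sim2^{-n/2}$ and
$|\lam_g|_{h,\partial T_n}\lesssim|g_n|\leqslant\pi n/L$. Hence
$s_h(\lam_g,\lam_g)\lesssim L^{-2}$ and
$|s_h(\lam_g,\mu)|\lesssim L^{-1}\tn\mu$. Since $s_h$ is nonnegative, we get
$\norm{\Q\lam_g}_A^2\geqslant(\frac15-CL^{-3})\norm{\lam_g}_A^2$ and
$\norm{\lam_g}_*\lesssim\norm{\lam_g}_A/L$. The same lower bound follows.

\emph{Step 3: upper bound for radial functions.}
From now on $a_h=a_0$. For arbitrary $g$, let $v\in V_h$ be invariant under
the reflections, with $y_n=\frac45g_n$ for $1\leqslant n\leqslant L$ and
$v(0)=v(z_L)$. Then $v$ is constant on $T_L$. For $1\leqslant n<L$,
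\[
 (x_n,y_{n+1})=\big(\tfrac25g_n,\tfrac45g_n\big)+\tfrac45g'_{n+1}(-1,1).
\]
For $n=0$ the same holds with $\frac45g_0$ added to $x_0$. We have
$|g'|\leqslant2|g|$ and
$g_0^2=\sum_{n=1}^L(g_{n-1}^2-g_n^2)\leqslant2|g||g'|$. So the sum of
\eqref{layer} over $n$ is at most $\frac25|g|^2+C|g||g'|$. By \eqref{radial},
\begin{equation}\label{radup}
 \norm{\Q\lam_g}_A^2\leqslant\tfrac15\norm{\lam_g}_A^2
 +C\norm{\lam_g}_A\norm{\lam_g}_* .
\end{equation}

\emph{Step 4: general functions.}
Given $\lam\in M_h$, choose $g$ so that
$p_n=\bar a^{-1}\sum_ia_i\lam(e_n^i)$ for all $n$, and put
$\mu=\lam-\lam_g$. Then $\sum_ia_i\mu(e_n^i)=0$ for every $n$. By
\eqref{radial}, $\mu$ is orthogonal to $\lam_g$.

For $n<L$, the sixteen copies of $T_n$ and $T_{n+1}$ are connected through
common edges. On each triangle $T$, the differences of the edge values of
$\mu$ are $\lesssim\norm{\nabla K_h\mu}_T$. Since a weighted mean of the
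values on the edges $e_{n+1}^i$ vanishes, every edge value on these sixteen
triangles is bounded by a constant times the energy norm of $\mu$ on their
union. Summing over $n$ gives $\tn\mu\lesssim\norm\mu_A$.

Now $\norm\mu_A^2=a_h(\lam,\mu)\leqslant\norm\lam_*\tn\mu$, so
$\norm\mu_A\lesssim\norm\lam_*$. It follows that
$\norm{\lam_g}_*\lesssim\norm\lam_*$. Also
$\norm{\lam_g}_A,\norm\mu_A\leqslant\norm\lam_A$ and
$\norm{\Q\lam}_A\leqslant\norm{\Q\lam_g}_A+\norm\mu_A$. With \eqref{radup} we
obtain
\[
 \norm{\Q\lam}_A^2\leqslant\tfrac15\norm\lam_A^2+C\norm\lam_A\norm\lam_* .
\]
Apply this to $\Sm^m\lam$ and use \eqref{sm1}.
\end{proof}

\begin{rem}
The third experiment of \cite{LXZ} uses Type 3, an exact auxiliary solver,
and grids refined geometrically towards the centre of this square. For $k=0$
and $m=1,2,3$, their Table 3 reports $15$, $12$ and $12$ iterations for an
error reduction of $10^{-8}$. A contraction factor of $1/5$ corresponds to
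$\lceil8/\log_{10}5\rceil=12$ iterations. The agreement is suggestive only:
Theorem \ref{thm:fifth} is asymptotic, and we do not assert that their grids
coincide with $\mathcal G_L$.
\end{rem}

\subsection{Divergence for any number of smoothing steps}

For Type 3 with $k=0$, condition \eqref{patch} fails, and convergence is
proved in \cite[Proposition 4.2]{LXZ} for sufficiently small $h$. On the
grids \eqref{grid} with $\theta>0$, this restriction can be removed by taking
$m$ large. Indeed, if $h$ is small, then $q_m\leqslant q_1<1$. Otherwise
$\delta$ is bounded below, so $\tn\mu\lesssim|\mu|_h$ by (F1) and Friedrichs'
inequality, and $\Sm$ is itself a uniform contraction. For $\theta=0$ no
choice of $m$ suffices.

\begin{thm}\label{thm:div}
Let $\bm a=I$ and $\Gamma=[-\frac12,\frac12]\times\{0\}$, and let the grids
satisfy \eqref{grid} with $\theta=0$. Consider Type 3 with $k=0$ and a fixed
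penalty $\tau_T=\tau\geqslant2$. Let $\R$ be symmetric Gauss--Seidel. There
is $C_0>0$, independent of $\tau$ and $m$, such that
\[
 \liminf_{\delta\to0}q_m^{1/2}\geqslant C_0\frac{\tau}{\log\tau}-1
 \qquad\text{for every }m\geqslant1 .
\]
Hence, for a sufficiently large fixed $\tau$ and each $m$, Algorithm
\ref{alg} diverges on all grids with $\delta$ small enough.
\end{thm}
\begin{proof}
Until the last paragraph, the constants are independent of $\tau$. We have
\[ \norm\mu_A^2\sim\sum_T(1+\tau h_T)|\mu|_{h,\partial T}^2 . \]
Let $\delta\leqslant1/\tau$. Let $f=1/(2\delta)$ on
$(-\frac12,\frac12)\times(-\delta,\delta)$ and $f=0$ elsewhere, so that
$\norm{\hh f}^2\lesssim\delta$. Define $\lam$ by
$a_h(\lam,\mu)=(f,K_h\mu)$ for $\mu\in M_h$. By \eqref{IK},
$\norm\lam_*\lesssim\delta^{1/2}$.

We can write $f=\partial_2F$ with $|F|\leqslant\frac12$. Since
$\hh\gtrsim|x_2|$, we have
$\int_\Omega(1+\tau\hh)^{-1}\lesssim\tau^{-1}\log\tau$. By \eqref{IK} and
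(F1),
\begin{align*}
 (f,K_h\mu)&=(f,K_h(\mu-I_hP_h\mu))-(F,\partial_2P_h\mu)\\
 &\lesssim\delta^{1/2}|\mu|_h
 +(\tau^{-1}\log\tau)^{1/2}\norm{(1+\tau\hh)^{1/2}\nabla P_h\mu}\\
 &\lesssim(\tau^{-1}\log\tau)^{1/2}\norm\mu_A .
\end{align*}
Thus $\norm\lam_A^2\lesssim\tau^{-1}\log\tau$.

We have $\Cc\lam=\lam-I_hv$, where
$(\nabla v,\nabla w)=a_h(\lam,I_hw)=(f,w)$ for $w\in V_h$. Let $w_0\in V_h$
be the nodal interpolant of a fixed function in $C_c^\infty(\Omega)$ that
equals one near $\Gamma$. For small $\delta$, $(f,w_0)=1$ and
$\norm{\nabla w_0}\lesssim1$. Hence
$a_h(\lam,I_hv)=\norm{\nabla v}^2\gtrsim1$, and
\[
 \frac{\norm{\Cc\lam}_A}{\norm\lam_A}\geqslant
 \frac{a_h(\lam,I_hv)}{\norm\lam_A^2}-1\geqslant C_0\frac\tau{\log\tau}-1 .
\]

Now fix $\tau$, and let $C_\tau$ denote constants that may depend on it. We
have $\norm{I_hw}_A\leqslant C_\tau\norm{\nabla w}$ on $V_h$. This gives
$\norm\Cc_A\leqslant C_\tau$ and
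$1=a_h(\lam,I_hw_0)\leqslant C_\tau\norm\lam_A$. By \eqref{sm2},
\[
 \norm{\Cc\lam-\Cc\Sm^m\lam}_A\leqslant C_\tau\sqrt{m\delta}\,\norm\lam_A .
\]
Letting $\delta\to0$ proves the estimate. The last assertion follows because
$q_m$ is the spectral radius of the error operator.
\end{proof}

\appendix
\section{The symmetric Gauss--Seidel iteration}\label{app:gs}

We verify Assumption \ref{as:smooth} from \eqref{equiv}; the upper bound is
also in \cite[Appendix A]{LXZ}. Write the stiffness matrix in the nodal basis
as $A=D+U+U^t$, with $D$ diagonal and $U$ strictly upper triangular. If $x$
is the coefficient vector of $\mu$, then
\[
 \langle\R^{-1}\mu,\mu\rangle_h=|D^{-1/2}(D+U)x|^2=x^tAx+|D^{-1/2}Ux|^2 .
\]
So $\R$ is SPD and the eigenvalues of $\R\A$ lie in $(0,1]$.

The matrix $D^{-1/2}AD^{-1/2}$ has entries of modulus at most one, and a
bounded number of nonzero entries in each row and column. Hence
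$|D^{-1/2}(D+U)x|\lesssim|D^{1/2}x|$. Conversely,
$x^t(D+U)x=\frac12(x^tDx+x^tAx)\geqslant\frac12x^tDx$, which gives
$|D^{-1/2}(D+U)x|\geqslant\frac12|D^{1/2}x|$. Finally, each basis function
$\eta$ is supported on one face, so $|\eta|_h\sim\tn\eta$. By \eqref{equiv}
and scaling on the faces, $x^tDx\sim\tn\mu^2$.

\section{The regularity assumption}\label{app:reg}

Suppose \eqref{reg} holds, with $H^{\alpha-1}$ the interpolation space
between $H^{-1}(\Omega)$ and $L^2(\Omega)$. The fractional Poincar\'e
inequality gives $\osc_T(\phi)\lesssim h_T^\alpha|\nabla\phi|_{\alpha,T}$.
With $f=\LL\phi$, it follows that
\[
 \osc(\phi;H)\lesssim H^\alpha\norm f_{-1}^{1-\alpha}\norm f^\alpha
 \lesssim(H/r)^\alpha\big(\norm{\nabla\phi}+r\norm f\big).
\]
This is Assumption \ref{as:reg}. For $\bm a=I$ on a convex domain,
\eqref{reg} holds with $\alpha=1$ \cite[Chapter 3]{Gris}.

Now let $\bm a=I$, and let $\Omega$ be a polygon with re-entrant angles
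$\omega_i$. Put $\alpha_i=\pi/\omega_i$ and $\alpha=\min_i\alpha_i$. Let
$(\varrho_i,t_i)$ be polar coordinates at these corners. Choose $r_0$ so that
the sets $\Omega\cap\{\varrho_i<r_0\}$ are disjoint sectors. Let $\chi$ be
smooth, with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[\frac34,\infty)$.
Put $\chi_{i,r}=\chi(\varrho_i/r)$ and
$u_{i,r}=\chi_{i,r}\varrho_i^{\alpha_i}\sin(\alpha_it_i)$. By
\cite[Chapter 4]{Gris}, every $\phi\in D(\LL)$ has a decomposition
\begin{equation}\label{gris}
 \phi=\psi+\sum_ib_iu_{i,r_0},\qquad
 \norm\psi_{2,\Omega}+\sum_i|b_i|\lesssim\norm{\Delta\phi}.
\end{equation}

Let $r\leqslant r_0$ and $M=\norm{\nabla\phi}+r\norm{\Delta\phi}$. By
Friedrichs' inequality on the sectors, the functions $\chi_{i,r}\phi$ and
$(1-\sum_i\chi_{i,r})\phi$ have Laplacians of norm $\lesssim M/r$. The last
function vanishes near the re-entrant corners, so its singular part in
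\eqref{gris} is zero. Dilate each $\chi_{i,r}\phi$ about its corner by the
factor $r_0/r$, apply \eqref{gris}, and scale back. Adding the results gives
\[
 \phi=\psi+\sum_ib_iu_{i,r},\qquad
 r|\psi|_{2,\Omega}+\sum_ir^{\alpha_i}|b_i|\lesssim M .
\]
We have $\osc(\psi;H)\lesssim H|\psi|_{2,\Omega}$. Separating the elements
that meet $\{\varrho_i<H\}$ from the others, we also have
\[
 \osc(u_{i,r};H)^2\lesssim\int_0^{2H}\varrho^{2\alpha_i-1}\,d\varrho
 +H^2\int_H^\infty\varrho^{2\alpha_i-3}\,d\varrho\lesssim H^{2\alpha_i}.
\]
Thus $\osc(\phi;H)\lesssim(H/r)^\alpha M$ for $H\leqslant r\leqslant r_0$.

For $r>r_0$, use \eqref{gris} itself and replace $H$ by
$\min\{H,\diam\Omega\}$. The same estimates give
$\osc(\phi;H)\lesssim H^\alpha\norm{\Delta\phi}
\lesssim(H/r)^\alpha r\norm{\Delta\phi}$.

\end{document}
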